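# STUDENT'S STATISTIC IN TOTAL VARIATION: THE CRITICAL DIMENSION IS 1/3

Claude

*Autonomous unpublished manuscript*

We show that if Student's statistic of an i.i.d. sample is asymptotically standard normal and the population has Hausdorff dimension greater than $1/3$, then the convergence holds in total variation. No absolutely continuous component is needed. The statement fails in dimension $1/3$, and for the sample mean it fails even in dimension $1$. The proof combines a theorem of Orponen, Puliatti and Pyörälä with a distance theorem of Falconer type, which we prove for the function $z_1^2/z_2$ and planar Frostman measures of any exponent greater than $1$.

*Key words and phrases.* Student's statistic, total variation, singular distributions, Hausdorff dimension, distance sets.

## 1. Introduction and results

Consider independent copies $X_1,X_2,\dots$ of a real random variable $X$. For $N\ge2$ put

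$$\overline X=\frac1N\sum_{j=1}^NX_j,\qquad \hat\sigma^2=\frac1N\sum_{j=1}^N(X_j-\overline X)^2,\qquad t=\overline X/\hat\sigma,$$

with $t=0$ when $\hat\sigma=0$. Bentkus and Götze (1996) bounded the Kolmogorov distance between the law of $\sqrt Nt$ and the standard normal law $\Phi$. Their bound tends to zero for every nondegenerate $X$ such that

$$\mathbf EX=0\quad\text{and}\quad U(y)=\mathbf EX^2\mathbf I\{|X|\le y\}\ \text{ is slowly varying as } y\to\infty. \tag{1.1}$$

They observed that division by $\hat\sigma$ can speed up the convergence. We show that it can also create absolute continuity. Write

$$v_N=\sup_E\big|\mathbf P\{\sqrt Nt\in E\}-\Phi(E)\big|,\qquad \dim X=\inf\{\dim_HE:\mathbf P\{X\in E\}=1\},$$

where $E$ runs over Borel sets and $\dim_H$ is Hausdorff dimension. Call $X$ *$\alpha$-Hölder* if $\mathbf P\{X\in I\}\le C|I|^\alpha$ for all intervals $I$. This implies $\dim X\ge\alpha$.

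**THEOREM 1.1.** *Assume that $\dim X>1/3$. Then $v_N\to0$ if and only if (1.1) holds.*

**THEOREM 1.2.** *For every $\alpha>1/3$ there is $N_0(\alpha)$ such that $t$ has a density whenever $X$ is $\alpha$-Hölder and $N\ge N_0(\alpha)$.*

The number $1/3$ cannot be lowered, and the mean has no such threshold.

**THEOREM 1.3.** (i) *There is a bounded symmetric $X$, $\alpha$-Hölder for all $\alpha<1/3$, such that the law of $t$ is singular for every $N$. In particular $\dim X=1/3$ and $v_N\equiv1$.*

(ii) *There is a bounded symmetric $X$, $\alpha$-Hölder for all $\alpha<1$, such that the law of $\overline X$ is singular for every $N$.*

For the population in (ii), the normalized mean stays at total variation distance $1$ from $\Phi$, while $v_N\to0$. Theorems 1.1 and 1.2 also apply to the centered middle-thirds Cantor distribution.

The exponent comes from counting. If $X$ is close to a progression with $q$ terms, then $\sum X_j$ takes about $q$ values and $\sum X_j^2$ about $q^2$ values. So $t$ takes at most about $q^3$ values. The difficulty is to show that nothing is lost in passing from the pair of sums to $t$. This is the content of our main estimate.

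Put $F(z)=z_1^2/z_2$ for $z=(z_1,z_2)$. A *cutoff* is a smooth function $\chi:\mathbf R^2\to[0,1]$ with compact support in $(0,\infty)^2$. Fix a Schwartz function $\kappa$ on $\mathbf R$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and let $\kappa_R(u)=R\kappa(Ru)$. The variation norm is denoted by $\|\cdot\|$.

**THEOREM 1.4.** *Let $\chi$ be a cutoff, $A\ge1$, $0<\varepsilon\le1$ and $0<\Delta\le1$. Assume that each of the measures $\mu_1,\mu_2$*

- *is carried by the intersection of $[-A,A]^2$ with a horizontal strip of height $A\Delta$;*
- *gives mass at most $A\Delta(\varrho/\Delta)^{1+\varepsilon}$ to every disc of radius $\varrho\le\Delta$.*

*Let $\nu$ be the image of $\chi(x-y)\,\mu_1(dx)\mu_2(dy)$ under $(x,y)\mapsto F(x-y)$. Then*

$$\|\nu-\nu*\kappa_R\|\le CR^{-\delta}\qquad\text{for }R\ge\Delta^{-1-\varepsilon}, \tag{1.2}$$

*where $\delta=\delta(\varepsilon)>0$ and $C=C(\chi,A,\varepsilon)$. In particular, $\nu$ is absolutely continuous.*

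REMARK. Theorems 1.1, 1.2 and 1.3(i) hold, with the same proofs, for the self-normalized sum $\sum X_j/(\sum X_j^2)^{1/2}$. We give no rate for $v_N$, and we leave open the case of populations that are exactly $1/3$-Hölder.

Weak convergence of Student's statistic is well understood. Giné, Götze and Mason (1997) proved that $\sqrt Nt$ converges weakly to $\Phi$ only if (1.1) holds, and Hall and Wang (2004) found the leading term of the error. Recent characterizations cover triangular arrays [Li, Liu, Shao, Shi and Xu (2026)] and Hotelling's statistic [Wang and Zhou (2026)].

For the mean of centered variables with finite variance, convergence in total variation holds exactly when some partial sum has an absolutely continuous component [Prokhorov (1952)]. For Student's statistic, the expansions of Hall (1987) assume such a component for $X$. The total variation theorem of Beckedorf and Rohde (2025) for self-normalized sums is likewise proved under density assumptions. We know of no earlier total variation theorem for $t$ that covers singular populations.

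For $\Delta=1$, Theorem 1.4 is the analogue for $F$ of the planar distance conjecture of Falconer (1985), at the conjectured exponent. For smooth curved norms, Guth, Iosevich, Ou and Wang (2020) reached the exponent $5/4$, which would correspond to $5/12$ in place of $1/3$. We do not survey the latest work on the Euclidean problem and make no claim about it.

The proof of Theorem 1.4 draws on several sources.

- The Fourier quantity that we estimate is a localized form of the integral of Mattila (1987); see also Wolff (1999).
- Regular pieces and linearization on small squares are used as in Keleti and Shmerkin (2019).
- Bad directions are deleted as in that paper and in Guth, Iosevich, Ou and Wang (2020), by the radial projection argument of Orponen (2019).
- The repeated passage between a counting problem and its Fourier dual comes from Huang (2020), who used it for rational points near hypersurfaces. Guth, Solomon and Wang (2019) treated distances in well-spaced sets by a related induction.

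We arrange this alternation so that it works for every distribution of mass across scales.

## 2. Proofs

We first deduce Theorems 1.1 and 1.2 from Theorem 1.4. The one deep external result that this requires is the main theorem of Orponen, Puliatti and Pyörälä (2024):

*Let $0<\alpha\le1$ and $0\le s<\min\{3\alpha,1+\alpha\}$. There is $p=p(\alpha,s)$ such that every measure $\gamma$ on $\{(u,u^2):|u|\le1\}$ giving mass at most $\varrho^\alpha$ to all discs of radius $\varrho>0$ satisfies*

$$\int_{|\xi|\le R}|\hat\gamma(\xi)|^p\,d\xi\le C(\alpha,s)R^{2-s},\qquad R\ge1. \tag{2.1}$$

**LEMMA 2.1.** *Let $Y,Y_1,Y_2,\dots$ be i.i.d., with values in $[-1,1]$, and $\alpha$-Hölder with $\alpha>1/3$. Put $W_K=\sum_{j\le K}(Y_j,Y_j^2)$ and let $\psi$ be the characteristic function of $W_1$. Then*

$$1-|\psi(\xi)|\ge C^{-1}\min\{|\xi|^2,|\xi|^{-12}\}. \tag{2.2}$$

*There are $0<\varepsilon\le1/10$ and $K_0$, depending only on $\alpha$, such that*

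$$\sup_z\mathbf P\{|W_K-z|\le\varrho\}\le CK^{-1}\varrho^{1+\varepsilon}\qquad\text{for }K\ge K_0,\ \varrho\le1. \tag{2.3}$$

PROOF. With $P(u)=\xi_1u+\xi_2u^2$ we have $1-|\psi(\xi)|^2=\mathbf E[1-\cos(P(Y)-P(Y_1))]$. For $|\xi|\le1$, (2.2) follows because the covariance of $W_1$ is nonsingular.

Let $|\xi|\ge1$ and $\vartheta\le1$. The points $u\in[-1,1]$ with $P(u)$ within $\vartheta$ of $P(Y_1)+2\pi\mathbf Z$ form at most $C|\xi|$ intervals of length at most $C\sqrt\vartheta$. Their total probability is at most $C|\xi|\vartheta^{1/6}$. This is at most $1/2$ if $\vartheta$ is a small multiple of $|\xi|^{-6}$, which proves (2.2).

By Esseen's concentration inequality, the left side of (2.3) is at most $C\varrho^2\int_{|\xi|\le1/\varrho}|\psi|^K$. By (2.1), this is at most $C\varrho^{1+\varepsilon}$ for a suitable fixed $K=K_1$. By (2.2), it is at most $C/K$ for $\varrho=1$. Now let $K\ge K_0=2K_1$. Since $W_{K_1}$ is bounded, the event in (2.3) forces $W_K-W_{K_1}$ into a disc of bounded radius. Conditioning on this difference, we multiply the two bounds. □

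Write $S=\sum_{j\le N}X_j$, $V=\sum_{j\le N}X_j^2$ and $T=S/\sqrt V$. When $\hat\sigma>0$,

$$\sqrt Nt=T(1-T^2/N)^{-1/2},\qquad T^2=F(S/B,V/B^2)\quad\text{for all }B>0. \tag{2.4}$$

PROOF OF THEOREM 1.2. Let $N\ge2K_0$. It suffices to argue conditionally on $\max|X_j|\le B$ for each large $B$, and by scaling we may take $B=1$. Split the sample into two parts of size at least $K_0$. Then $(S,V)=x-y$ with independent $x,y$, whose laws satisfy the hypotheses of Theorem 1.4 with $\Delta=1$, by (2.3).

Since $\chi$ is arbitrary, the law of $T$ is absolutely continuous on $(0,\infty)$. Replacing $X$ by $-X$ covers $(-\infty,0)$. Finally, the events $S=0$ and $\hat\sigma=0$ have probability zero. □

PROOF OF THEOREM 1.1. Necessity follows from the theorem of Giné, Götze and Mason. Assume (1.1).

Choose $1/3<\alpha<\dim X$. By the Vitali covering lemma, the points $u$ with $\mathbf P\{|X-u|\le\varrho\}>\varrho^\alpha$ for arbitrarily small $\varrho$ form a set of dimension at most $\alpha$. Hence there is a bounded Borel set $E$, with $p_0=\mathbf P\{X\in E\}>0$, such that $X$ conditioned on $E$ is $\alpha$-Hölder. By scaling, $E\subset[-1,1]$. We apply Lemma 2.1 to this conditional law.

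Let $B_N$ be the largest solution of $B^2=NU(B)$. It is classical that

$$C^{-1}\sqrt N\le B_N\le N^{1/2+o(1)}$$

for large $N$, and that $Z=(S/B_N,V/B_N^2)$ converges weakly to $(G,1)$ with $G$ standard normal. Fix a cutoff $\chi$, and let $\nu_N$ be the image of $\chi(Z)\,d\mathbf P$ under $F(Z)$. Then $\nu_N$ converges weakly to the corresponding measure $\nu_\infty$ for $(G,1)$. We show that $\|\nu_N-\nu_\infty\|\to0$. Put $\Delta=N^{-1/2}$ and $R=\Delta^{-11/10}$.

*Low frequencies.* Let $1\le\tau\le2R$. We claim that

$$|\mathbf Ee^{i\xi\cdot Z}|\le e^{-\sqrt\tau/C'}\qquad\text{if }\tau/C\le\xi_1\le C\tau,\ |\xi_2|\le C\tau. \tag{2.5}$$

Let $\psi_X$ be the characteristic function of $(X,X^2)$ at $\xi'=(\xi_1/B_N,\xi_2/B_N^2)$. If $\tau\ge N^{1/4}$, then (2.2) gives

$$N(1-|\psi_X|)\ge Np_0(1-|\psi(\xi')|)\ge C^{-1}\min\{\tau^2N/B_N^2,\,N^{2/5}\},$$

which is enough. If $\tau\le N^{1/4}$, put $y=\vartheta B_N/\tau$ with a small constant $\vartheta$. On $\{|X_1|,|X_2|\le y\}$, the number $|\xi'\cdot(X_1-X_2,X_1^2-X_2^2)|$ is at most $1$ and comparable to $\tau|X_1-X_2|/B_N$. So, for large $N$,

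$$N(1-|\psi_X|^2)\ge C^{-1}\tau^2U(y)/U(B_N)\ge C^{-1}\tau,$$

by Potter's bound for slowly varying functions. This proves (2.5).

The Fourier transform of $\chi e^{i\tau F}$ is bounded. Outside a region as in (2.5) it is $O((\tau+|\xi|)^{-4})$, by integration by parts. Fourier inversion now gives $|\hat\nu_N(\tau)|\le C(1+|\tau|)^{-2}$ for $|\tau|\le2R$. By dominated convergence, $\nu_N*\kappa_R\to\nu_\infty$ in $L^2$. The $\nu_N$ have a common compact support and $\kappa$ decays rapidly, so the convergence also holds in $L^1$.

*High frequencies.* Condition on the set of indices $j$ with $X_j\notin E$ and on the values of these $X_j$. With probability tending to $1$, at least $p_0N/2$ observations remain. Split them into two nearly equal groups. Then $Z=z_0+x-y$, where $z_0$ is fixed by the conditioning and $x,y$ are conditionally independent and centered.

The first coordinates of $x,y$ have variance at most $C$, and the second at most $C\Delta^2$. Since $Z$ is tight, so is $z_0$. Given $\vartheta>0$, we may therefore discard probability $\vartheta$ and restrict $z_0+x$ and $y$ separately to sets as in Theorem 1.4, with $A$ independent of $N$.

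Before normalization, a disc of radius $\varrho\le\Delta$ corresponds to a set covered by $CB_N^3/N$ discs of radius $\varrho/\Delta$. By (2.3), its conditional probability for $x$ or $y$ is at most $N^{o(1)}\Delta(\varrho/\Delta)^{1+\varepsilon}$. Divide both laws by this factor $N^{o(1)}$, apply Theorem 1.4, and average over the conditioning. We get

$$\|\nu_N-\nu_N*\kappa_R\|\le C\vartheta+o(1)+N^{o(1)}R^{-\delta},$$

with $C$ independent of $\vartheta$. Hence $\|\nu_N-\nu_\infty\|\to0$.

The same argument applies to $-X$, and $\mathbf E\chi(G,1)$ can be made arbitrarily close to $1/2$. Thus $T\to G$ in total variation. The maps $u\mapsto u(1-u^2/N)^{-1/2}$ tend to the identity locally in $C^1$, so $v_N\to0$ by (2.4). □

PROOF OF THEOREM 1.3 [cf. the lattice examples of Falconer (1985)]. Take $\theta=3$ for (i) and $\theta=1$ for (ii). Put $m_1=1$, $m_k'=\theta m_k+k$ and $m_{k+1}=(m_k')^2$. Let $J$ be the set of positive integers outside all the intervals $(m_k,m_k']$, and let $X=\sum_{j\in J}\pm2^{-j}$ with independent fair signs.

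An interval of length $2^{-l}$ is compatible with a bounded number of choices of the signs with $j\le l$. Since $J$ has lower density $1/\theta$, $X$ is $\alpha$-Hölder for all $\alpha<1/\theta$.

For every $k$, $X$ lies within $2^{-m_k'}$ of $2^{-m_k}\mathbf Z$. So for fixed $N$, the sum $S$ lies within $O(2^{-m_k'})$ of a set of $O(2^{m_k})$ points, and $(S,V)$ lies within $O(2^{-m_k'})$ of a set of $O(2^{3m_k})$ points. Let $k\to\infty$. For $\theta=1$, the support of $S$ is Lebesgue null. For $\theta=3$, the support of $(S,V)$ has length zero, and $t$ is a locally Lipschitz function of $(S,V)$ on $\{\hat\sigma>0\}$. □

The rest of the paper proves Theorem 1.4. To each range of scales we attach a count $\mathcal P$ of near coincidences among values of $F$, and a Fourier integral $\mathcal M$. Each controls the other, apart from terms belonging to shorter ranges (Lemmas 2.5 and 2.6). In $\mathcal P$ we can remove fine scales (Lemma 2.7), and in $\mathcal M$ coarse scales (Lemma 2.8). Lemma 2.9 chooses the order of removal so that the costs telescope.

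Convolution with a narrow smooth probability density preserves the hypotheses, with $2A$ for $A$, and (1.2) passes to weak limits. So we assume that $\mu_1,\mu_2$ have smooth densities. Their total masses are at most $C(A)$. Throughout, $z=x-y$. Put

$$\lambda(z)=z_1/z_2,\qquad\pi_\omega(z)=z_1-\omega z_2,\qquad\phi_\omega(z)=2\omega z_1-\omega^2z_2.$$

Then

$$\phi_\omega(z)=F(z)-z_2(\omega-\lambda(z))^2,\qquad\partial_\omega\phi_\omega=2\pi_\omega,\qquad dF(z)=\phi_{\lambda(z)}. \tag{2.6}$$

The *direction* $\omega$ will lie in $[1/q,q]$, where $q\ge2$ is an integer on which constants may depend. On this interval $|z|\le C(|\pi_\omega(z)|+|\phi_\omega(z)|)$, and

$$\big|\{\omega:|\pi_\omega(z)|\le\varrho\}\big|+\big|\{\omega:|\phi_\omega(z)|\le\varrho\}\big|\le C\varrho/|z|. \tag{2.7}$$

For a finite positive measure $\gamma$ on $\mathbf R$ put $\mathcal K(\gamma,\varrho)=\gamma\times\gamma\{|u-u'|\le\varrho\}$. We use the standard equivalences

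$$\mathcal K(\gamma,\varrho)\asymp\sum_{j\in\mathbf Z}\gamma([j\varrho,(j+1)\varrho))^2\asymp\varrho\int_{|\tau|\le1/\varrho}|\hat\gamma(\tau)|^2\,d\tau. \tag{2.8}$$

The upper bound for the integral remains valid for complex measures dominated by $\gamma$. The middle expression shows that $\mathcal K$ changes by a bounded factor when $\varrho$ does. It also gives

$$\gamma\times\gamma'\{|u-u'-u_0|\le C\varrho\}\le C'\mathcal K(\gamma,\varrho)^{1/2}\mathcal K(\gamma',\varrho)^{1/2}. \tag{2.9}$$

**LEMMA 2.2.** *Let $E\subset\mathbf R^2\times[1/q,q]$ be a Borel set whose sections $\{\omega:(x,\omega)\in E\}$ have length at most $\vartheta$. Then*

$$\mu_1\times\mu_2\{(x,\lambda(z))\in E\}+\mu_1\times\mu_2\{(y,\lambda(z))\in E\}\le C\vartheta^{\delta_1},\qquad\delta_1=\delta_1(\varepsilon)>0.$$

PROOF. Let $p_j(\omega,\cdot)$ be the density of the image of $\mu_j$ under $\pi_\omega$, and put $r=2+\varepsilon/2$. We claim that $\iint p_j^r\,du\,d\omega\le C$.

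Suppose first that $\Delta=1$. The Littlewood–Paley part of $p_j$ at frequency $2^l$ in $u$ is bounded by $C2^l$. Its squared $L^2$ norm is at most

$$C2^{-l}\int_{|\xi|\le C2^l}|\hat\mu_j|^2\le C2^{-\varepsilon l}.$$

So the $L^r$ norms are summable. For general $\Delta$, cut the strip into $O(1/\Delta)$ parts of width $\Delta$. By rescaling, each contributes $O(\Delta)$ to the $r$th power of the norm. Their projections have bounded overlap, and the claim follows.

The substitution $y=x-u(\omega,1)$ shows that $(x,\lambda(z))$ has density at most $Cp_2(\omega,\pi_\omega x)$ with respect to $\mu_1(dx)\,d\omega$. The $(r-1)$th power of this density has integral at most $C\iint p_2^{r-1}p_1\le C$. Hölder's inequality bounds the first term, and the second is symmetric. □

We now fix the scales. Let $L$ be a large integer, $m=L^2$, and $\eta>0$ small. They will be chosen in this order, depending only on $\varepsilon$. Given a large $R\ge\Delta^{-1-\varepsilon}$, put

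$$n=\lceil\log_2R\rceil,\qquad h=\lceil n/m\rceil,\qquad H=2^h,\qquad n_0=\log_2(1/\Delta)\le(1-\varepsilon/2)mh.$$

A *level* is an integer $a$ with $0\le a\le mh$. A square of level $a$ is a half-open dyadic square of side $2^{-a}$. The *blocks* of levels are $I_j=\{jh,\dots,(j+1)h\}$ for $0\le j<m$. Thus $n\in I_{m-1}$.

Constants $C$ may depend on $\chi,A,\varepsilon,L,\eta,q$, and $h$ is assumed large in terms of these. We write $P\preceq P'$ if

$$P\le CH^{C_m\eta}P'+CH^{-10m},$$

where $C_m$ depends on $m$ only. Errors $O(H^{-100m})$ are called *negligible*. They do not affect the relations $\preceq$ below.

**LEMMA 2.3.** *Let $K=K(m)$ be large enough and $1\le\Omega\le H^m$. Let $\Theta$ be supported in $[0,q]$, with $|\Theta^{(p)}|\le C\Omega^p$ for $p\le2K+2$.*

(i) *If $u=\tau z_2$ satisfies $|u|\ge H\Omega^2/C$, then, up to negligible errors,*

$$\int e^{i\tau\phi_\omega(z)}\Theta(\omega)\,d\omega=\sqrt{\frac\pi{iu}}\,e^{i\tau F(z)}\sum_{p<K}\frac{\Theta^{(2p)}(\lambda(z))}{p!\,(4iu)^p}, \tag{2.10}$$

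$$e^{i\tau F(z)}\Theta(\lambda(z))=\sqrt{\frac{iu}\pi}\sum_{p<K}\frac1{p!\,(-4iu)^p}\int e^{i\tau\phi_\omega(z)}\Theta^{(2p)}(\omega)\,d\omega. \tag{2.11}$$

(ii) *If $|\pi_\omega(z)|\ge\varrho$ on the support of $\Theta$, $|z_2|\le C\Omega\varrho$ and $\tau\varrho\ge H\Omega/C$, then the left side of (2.10) is negligible.*

PROOF. (i) Let $\Theta_u$ be obtained from $\Theta$ by the Fourier multiplier $e^v$, where $v=-\xi^2/(4iu)$. By (2.6) and Fresnel's integral, the left side of (2.10) equals $\sqrt{\pi/(iu)}\,e^{i\tau F(z)}\Theta_u(\lambda(z))$. Since $v$ is imaginary, both

$$e^v-\sum_{p<K}v^p/p!\qquad\text{and}\qquad1-e^v\sum_{p<K}(-v)^p/p!$$

have modulus at most $|v|^K$. Also $\int|\xi|^{2K}|\hat\Theta|\le C\Omega^{2K+2}$. So the errors are $O(H^{2m-K})$.

(ii) Each integration by parts in $\omega$ gains a factor $C/H$. □

**LEMMA 2.4** (Regular pieces). *Apart from mass $h^CH^{-\eta}$, each $\mu_j$ is the sum of at most $h^C$ restrictions to disjoint sets. For each such piece $\mu$ there is a function $g\le3mh$ on the levels such that*

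$$H^{-2\eta}2^{-a-g(a)}\le\mu(Q)\le2^{-a-g(a)} \tag{2.12}$$

*for every square $Q$ of level $a$ with $\mu(Q)>0$. Moreover, $|g(a)-g(b)|\le|a-b|+2\eta h$, and*

$$g(a)\ge\varepsilon(a-n_0)_+-2\eta h\ \text{ for all }a,\qquad g(a)\le2\eta h\ \text{ for }a\le n_0. \tag{2.13}$$

PROOF. Discard the squares of level $mh$ with mass below $2^{-3mh}$. Classify the others by the sequence

$$f(a)=\eta h\lfloor-\log_2\mu_j(Q_a)/(\eta h)\rfloor,$$

where $Q_a$ is the ancestor of level $a$. These sequences are nondecreasing and take boundedly many values, so there are at most $h^C$ classes. Put $g(a)=f(a)-a$.

As long as a class has positive mass less than $H^{-\eta}\mu_j(Q)$ in some square $Q$, remove $Q$ from that class. Each square is removed at most once, so a class loses mass at most $ChH^{-\eta}$. Then discard the classes of total mass below $H^{-\eta}$.

Now (2.12) holds. The bound for $|g(a)-g(b)|$ follows from monotonicity of $f$ and from counting subsquares. The hypotheses give $\mu_j(Q_a)\le C2^{-a-\varepsilon(a-n_0)_+}$, which is the first part of (2.13). For $a\le n_0$, only $C2^a$ squares of level $a$ meet the carrier. Hence $H^{-\eta}\le C2^{-g(a)}$, which is the second part. □

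Fix a piece $\mu$. From now on, squares have positive $\mu$-mass, and $x_Q$ is the center of $Q$.

*Tests.* Let $Q$ have level $c$. For a level $b\ge c$, a direction $\omega$ *passes the $q$-test $(Q,b)$* if

$$\mu\times\mu\{(x,x')\in Q^2:|\phi_\omega(x-x')|\le(h/q)2^{-b}\}\le H^{4\eta}\,2^{c-b}\,2^{g(c)-\min_{[c,b]}g}\,\mu(Q)^2. \tag{2.14}$$

For a level $a<c$, it *passes the $q$-test $(Q,a)$* if

$$\#\{Q':|x_Q-x_{Q'}|\le2^{1-a},\ |\pi_\omega(x_Q-x_{Q'})|\le(h/q)2^{-c}\}\le H^{4\eta}\,2^{g(c)-\min_{[a,c]}g}, \tag{2.15}$$

where $Q'$ runs over squares of level $c$. The *lengths* of these tests are $b-c$ and $c-a$. Tests have two properties.

(T1) *The directions in $[1/q,q]$ that fail a given test have measure at most $Ch^2H^{-2\eta}$.* Indeed, integrate the left sides in $\omega$, group the pairs by their distance $2^{-e}$, and use (2.7) and (2.12). The integrals are at most

$$Ch\,\mu(Q)\sum_{c\le e\le b}2^{e-b}2^{-e-g(e)}\qquad\text{and}\qquad ChH^{2\eta}\sum_{a\le e\le c}2^{e-c}2^{c+g(c)-e-g(e)},$$

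respectively. Markov's inequality and the lower bound in (2.12) give (T1).

(T2) *If $\omega\in[1/q,q]$ passes a $q$-test of length $e$ and $|\omega'-\omega|\le C2^{-e}$, then $\omega'$ passes the same $(q+1)$-test.* This holds because $h/q-h/(q+1)$ exceeds any fixed constant.

*Windows.* Let $g_j$ be the minimum of $g$ on $I_j$, attained at the level $c_j$. Then $|g_j-g_{j+1}|\le2h$. Write $g_{[k,l]}=\min_{k\le j\le l}g_j$. Let $\rho(j)$ be the largest integer not exceeding $m$ such that $g_{j'}\ge g_j$ whenever $|j'-j|\le\rho(j)$.

A *window* is a pair $(k,l)$ with $0\le k<l<m$, and its length is $d=l-k$. For $k<j<l$ put

$$s(j)=\max\{L,\min\{\rho(j),\,l-j-4\}\},\qquad s^*=\max_{k<j<l}s(j),$$

$$r(j)=\max\{L,\min\{\rho(j),\,l-j-4,\,j-k-4\}\}.$$

A direction is *$(q,j)$-good for $x$* if it passes all $q$-tests $(Q,e)$ in which $Q\ni x$ has level $c_j$ and $e\in I_{j'}$ with $|j'-j|\le r(j)$. These tests have length at most $(r(j)+1)h$. A direction is *$q$-good for $x$* if it lies in $[1/q,q]$ and is $(q,j)$-good for all $k<j<l$. Goodness is preserved when $q$ increases or the window shrinks.

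*Symbols.* A *$q$-symbol* for the window is a product

$$\beta(x,\omega)=\beta_*(x,\omega)\prod_{k<j<l}\beta_j(x,\omega)$$

with the following properties:

- $\beta_*(x,\cdot)$ is supported in $[1/q,q]$.
- $\beta_j$ depends on $x$ only through its square of level $c_j$, and the support of $\beta_j(x,\cdot)$ consists of directions that are $(q,j)$-good for $x$.
- $|\partial_\omega^p\beta_*|\le H^p$ and $|\partial_\omega^p\beta_j|\le H^{p(s(j)+2)}$ for $0\le p\le h/q$.

There is a $(q+1)$-symbol with values in $[0,1]$ that equals $1$ whenever $\omega$ is $q$-good for $x$, and whose derivative bounds hold with $r(j)$ in place of $s(j)$ for all $p\le h$. We call it the *standard symbol*. To construct $\beta_j$, put $\varrho=H^{-r(j)-1}$ and take the indicator of the $\varrho$-neighborhood of the $(q,j)$-good directions in $[1/q,q]$. Convolve it $h+1$ times with the uniform density on the centered interval of length $\varrho/(h+1)$. The support condition follows from (T2). For $\beta_*$, do the same with the whole interval $[1/q,q]$ and $\varrho=H^{-1/2}$.

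*The two quantities.* Fix a smooth $w\ge0$, supported in $[1/8,8]$ and equal to $1$ on $[1/4,4]$. Put

$$u_Q(\tau,\omega)=\int_Qe^{i\tau\phi_\omega(x)}\beta(x,\omega)\,\mu(dx),\qquad\mathcal E_a[\beta](\tau)=\sum_{Q\text{ of level }a}\int|u_Q(\tau,\omega)|^2\,d\omega,$$

$$\mathcal M_q(k,l)=\sup\ 2^b\int w(2^{-b}\tau)\,\mathcal E_a[\beta](\tau)^2\,d\tau.$$

The supremum is over $a\in I_k$, $b\in I_l$ and all $q$-symbols $\beta$ for $(k,l)$. If $k<j<l$, the factors $\beta_{j'}$ with $j'\le j$ are constant in $x$ on squares of level $c_j$ and bounded by $1$. Deleting them can only increase $\mathcal E_{c_j}$, and leaves a $q$-symbol for $(j,l)$. Hence

$$2^b\int w(2^{-b}\tau)\,\mathcal E_{c_j}[\beta]^2\,d\tau\le\mathcal M_q(j,l). \tag{2.16}$$

Let $\Gamma_q(a;k,l)$ be the set of pairs $(x,y)$ such that $2^az_2\in[1/q,q]$ and $\lambda(z)$ is $q$-good for both $x$ and $y$. Let $\gamma_a$ be the image under $F(z)$ of $\mu\times\mu$ restricted to this set, and put

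$$\mathcal P_q(k,l)=\max_{a\in I_k,\ b\in I_l}2^{a+b}\,\mathcal K(\gamma_a,2^{-b}).$$

By (2.12), both $\mathcal E_a$ and $\|\gamma_a\|$ are at most $C2^{-a-g(a)}$. Therefore

$$\mathcal M_q(k,l)+\mathcal P_q(k,l)\le CH^{2d+2}2^{-2g_k}. \tag{2.17}$$

In Lemmas 2.5–2.8 the window has length $d>10L$. In particular, $r(j)\le d/2-4$.

**LEMMA 2.5.** *If $s^*\le d/2-4$, then*

$$\mathcal M_q(k,l)\preceq\mathcal P_q(k,l)+\mathcal P_q(k+1,l)+\mathcal M_q(k+1,l).$$

PROOF. Fix $a,b,\beta$, put $c=c_{k+1}$, and let $\tau\asymp2^b$. Then $\tau2^{-c}\ge H^{d-2}/C$. The function $\mathcal E_a$ is the integral, over pairs $(x,y)$ in a common square of level $a$, of

$$\int e^{i\tau\phi_\omega(z)}\Theta(\omega)\,d\omega,\qquad\Theta=\beta(x,\cdot)\overline{\beta(y,\cdot)}.$$

Lemma 2.3 applies with $\Omega=H^{d/2-2}$.

The pairs whose squares of level $c$ have centers within $(q+4)2^{-c}$ contribute at most $C\mathcal E_c$ in modulus, by the Cauchy–Schwarz inequality. By (2.16), they yield the last term. For the other pairs with $|z_2|\le2^{-c}$ we have $|\pi_\omega(z)|\ge2^{-c}$, so their contribution is negligible.

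Split the remaining pairs according to $2^{-e-1}<|z_2|\le2^{-e}$, where $a\le e<c$. By conjugation it suffices to treat $z_2>0$. By (2.10), each group contributes a bounded number of terms of the form

$$2^{e/2}\tau^{-1/2}(2^b/\tau)^p\,\hat\gamma(\tau).$$

Here $\gamma$ is a complex measure, independent of $\tau$ and dominated by $C\gamma_e$. Indeed, $|\Theta^{(2p)}|\le C(2^bz_2)^p$, and $\Theta^{(2p)}(\lambda(z))$ vanishes unless $\lambda(z)$ is good for $x$ and $y$. By (2.8), the square of such a term, integrated against $2^bw(2^{-b}\tau)\,d\tau$, is at most $C2^{e+b}\mathcal K(\gamma_e,2^{-b})$. There are at most $2h$ values of $e$, all in $I_k\cup I_{k+1}$. □

**LEMMA 2.6.** *Let $\mu,\mu'$ be pieces, possibly equal, with standard symbols $\beta,\beta'$ for $(k,l)$. Let $\chi_0$ be a fixed cutoff, $a\in I_k$ and $b\in I_l$. Let $\gamma$ be the image under $F(z)$ of*

$$\chi_0(2^az)\,\beta(x,\lambda(z))\,\beta'(y,\lambda(z))\,\mu(dx)\mu'(dy).$$

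*Then, with $\mathcal M'$ referring to $\mu'$,*

$$2^a\int_{2^{b-1}\le|\tau|\le2^{b+2}}|\hat\gamma(\tau)|^2\,d\tau\preceq\big(\mathcal M_{q+2}(k,l)\,\mathcal M'_{q+2}(k,l)\big)^{1/2}. \tag{2.18}$$

*Consequently, $\mathcal P_q(k,l)\preceq\mathcal M_{q+2}(k,l)+\mathcal P_{q+1}(k,l-1)$.*

PROOF. We may take $\tau>0$. Apply (2.11) with $\Theta=\beta(x,\cdot)\beta'(y,\cdot)$ and $\Omega=H^{d/2-2}$. This is allowed because $\tau z_2\ge H^{d-1}/C$. Up to a negligible error, $\hat\gamma(\tau)$ is a fixed linear combination of the terms

$$(\tau2^{-a})^{1/2-p}\iiint\chi_p(2^az)\,e^{i\tau\phi_\omega(z)}\,\Theta^{(2p)}(\omega)\,d\omega\,\mu(dx)\mu'(dy),\qquad p<K,$$

where $\chi_p(v)$ denotes the product of the cutoff with $v_2^{1/2-p}$.

Only pairs of squares of level $a$ at distance $O(2^{-a})$ contribute. On each such pair, write $\chi_p$ as an absolutely convergent Fourier integral. This separates $x$ from $y$, and the resulting exponentials can be absorbed in $\beta_*$ and $\beta_*'$.

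By Leibniz's rule, $\Omega^{-2p}\Theta^{(2p)}$ is a combination, with bounded total weight, of products of a $(q+2)$-symbol in $x$ and one in $y$. Also $\Omega^2\le\tau2^{-a}$. The Cauchy–Schwarz inequality therefore gives

$$|\hat\gamma(\tau)|\le C(\tau2^{-a})^{1/2}\int\big(\mathcal E_a[\tilde\beta](\tau)\,\mathcal E'_a[\tilde\beta'](\tau)\big)^{1/2}\,d\Pi+\text{negligible},$$

where $\Pi$ is a probability measure on pairs of $(q+2)$-symbols that does not depend on $\tau$. Squaring and integrating proves (2.18).

For the last assertion take $\mu'=\mu$. Choose the cutoff equal to $1$ where $z_2,\lambda(z)\in[1/q,q]$, and supported where $z_2\in[1/(q+1),q+1]$. Then $\gamma_a\le\gamma$, so

$$2^{a+b}\mathcal K(\gamma_a,2^{-b})\le C2^a\int_{|\tau|\le2^b}|\hat\gamma|^2\,d\tau.$$

By (2.8), the range $|\tau|\le2^{lh}$ contributes at most $C\mathcal P_{q+1}(k,l-1)$. The rest is covered by at most $h$ ranges as in (2.18). □

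**LEMMA 2.7.** *Let $(k+l)/2\le j<l$ and $l'=\min\{l,j+r(j)\}$. Then*

$$\mathcal P_q(k,l)\preceq H^{l-l'}\,2^{g_j-g_{[j,l]}}\,\mathcal P_{q+1}(k,j).$$

PROOF. Fix $a,b$, and put $c=c_j$ and $b'=\min\{b,(l'+1)h\}$. Then

$$2^{a+b}\mathcal K(\gamma_a,2^{-b})\le H^{l-l'}2^{a+b'}\mathcal K(\gamma_a,2^{-b'}).$$

Since $r(j)\le j-k-4$, we have $c\le b'\le2c-a$.

Fix $y,y'$ and squares $Q,Q'$ of level $c$. Let $D$ be the set of $(x,x')\in Q\times Q'$ such that

$$(x,y),(x',y')\in\Gamma_q(a;k,l),\qquad|F(x-y)-F(x'-y')|\le2^{-b'}.$$

Suppose that $D$ contains a point $(x_0,x_0')$, and put $\omega=\lambda(x_0-y)$. For $x\in Q$, (2.6) gives

$$F(x-y)=F(x_0-y)+\phi_\omega(x-x_0)+O(2^{a-2c}),\qquad\lambda(x-y)=\omega+O(2^{a-c}).$$

The first error is $O(2^{-b'})$, and $\omega$ passes the test $(Q,b')$. The same holds on $Q'$. By (2.9) and (2.14),

$$\mu\times\mu(D)\le CH^{4\eta}\,2^{c-b'}\,2^{g_j-g_{[j,l]}}\,\mu(Q)\mu(Q').$$

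The tests of the window $(k,j)$ are made on squares of level at most $c$, and have length at most $c-a$. By (T2), *every* $(x,x')\in Q\times Q'$ therefore satisfies

$$(x,y),(x',y')\in\Gamma_{q+1}(a;k,j),\qquad|F(x-y)-F(x'-y')|\le C2^{-c}.$$

Sum over $Q,Q'$, integrate in $y,y'$, and use (2.8) to remove the constant in front of $2^{-c}$. □

**LEMMA 2.8.** *Let $k<j<l$ and $k'=\max\{k,j-r(j)\}$. If $s^*\le l-j-4$, then*

$$\mathcal M_q(k,l)\preceq H^{4(k'-k)}\,2^{g_j-g_{[k',j]}}\,\mathcal M_q(j,l).$$

PROOF. Fix $a,b,\beta$, and put $c=c_j$ and $a'=\max\{a,k'h\}\le c$. By the Cauchy–Schwarz inequality, $\mathcal E_a\le H^{2(k'-k)}\mathcal E_{a'}$. So it suffices to estimate $\mathcal E_{a'}$.

Let $\zeta$ be smooth, even and compactly supported, with values in $[0,1]$ and equal to $1$ on $[-q-2,q+2]$. For $\tau\asymp2^b$ we have, up to a negligible error,

$$\mathcal E_{a'}(\tau)=\sum_{Q,Q'}\int\zeta\big(2^c\pi_\omega(x_Q-x_{Q'})\big)\,u_Q\overline{u_{Q'}}\,d\omega, \tag{2.19}$$

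where $Q,Q'$ are squares of level $c$ in a common square of level $a'$. Indeed, on the support of $1-\zeta$ we have $|\pi_\omega(z)|\ge2^{-c}$ for $x\in Q$, $y\in Q'$. Lemma 2.3(ii) applies with $\Omega=H^{s^*+2}$, because $2^{c-a'}\le\Omega$ and $2^{b-c}\ge H^{l-j-1}\ge H\Omega$.

Put $\Lambda=H^{4\eta}2^{g_j-g_{[k',j]}}$. If $u_Q(\tau,\omega)\ne0$, then at most $\Lambda$ squares $Q'$ contribute to (2.19) at this $\omega$. This is the test $(Q,a')$ if $a'<c$, and is trivial if $a'=c$. Using $2|u_Qu_{Q'}|\le|u_Q|^2+|u_{Q'}|^2$, we get $\mathcal E_{a'}\le\Lambda\mathcal E_c$ up to a negligible error.

We apply this bound to only one factor of $\mathcal E_{a'}^2$. In view of (2.16), it remains to show that

$$\int w(2^{-b}\tau)\,\mathcal E_c\,\mathcal E_{a'}\,d\tau\le C\int w(2^{-b}\tau)\,\mathcal E_c^2\,d\tau+\text{negligible}. \tag{2.20}$$

Insert (2.19) on the left. The pairs with $|x_Q-x_{Q'}|\le C_12^{-c}$ contribute at most $C\mathcal E_c$ to $\mathcal E_{a'}$.

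For the other pairs, note that $\mathcal E_c$ is a superposition, with bounded total weight, of exponentials $e^{i\tau v}$ with $|v|\le C_22^{-c}$. On the support of $\zeta$ we have $|\pi_\omega(z)|\le C2^{-c}$. If $C_1$ is large enough, it follows that $|\phi_\omega(z)|\ge(C_2+1)2^{-c}$. The $\tau$-integral then evaluates $2^b\hat w$ at a point of modulus at least $2^{b-c}\ge H$, and is negligible. This proves (2.20). □

Define

$$\Psi(k,l)=g_{[k,l-1]}+g_{[k+1,l]}.$$

It does not decrease when the window shrinks.

**LEMMA 2.9.** *For every window and every fixed $q$,*

$$\mathcal M_q(k,l)+\mathcal P_q(k,l)\preceq H^{21L+16d/L}\,2^{-\Psi(k,l)}.$$

PROOF. The right side is at least $H^{-6m}$, so it absorbs the additive terms in $\preceq$. For $d\le10L$ the assertion follows from (2.17), since $\Psi(k,l)\le2g_k+2h$.

Let $d>10L$, and assume the assertion for all shorter windows and all $q$. The term $16d/L$ allows an extra factor $H^{16}$ whenever the window is shortened by more than $L$.

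*First we bound $\mathcal M_q(k,l)$ in the case $s^*>d/2-4$.* Choose $j$ with $s(j)=s^*$. Since $s^*>L$, we have $s^*\le l-j-4$ and $s^*\le\rho(j)$. Thus $j-k<d/2$ and

$$r(j)=\max\{L,\,j-k-4\}\le\rho(j).$$

Lemma 2.8 applies, and $g_{[k',j]}=g_j$. Moreover, $k'=k$ if $j-k\le L$, and $k'-k\le4$ otherwise. The induction hypothesis for $(j,l)$ gives the required bound.

*Now let $j$ minimize $g_j$ over $k<j<l$.* Then $\rho(j)\ge\min\{j-k,l-j\}-1$, and the definition of $\Psi$ gives

$$\Psi(k,j)-\Psi(k,l)\ge g_j-g_{[j,l]},\qquad\Psi(j,l)-\Psi(k,l)\ge g_j-g_{[k,j]}. \tag{2.21}$$

Suppose that $j\ge(k+l)/2$. In Lemma 2.7 we have $l'=l$ if $l-j\le L$, and $l-l'\le4$ otherwise. With (2.21) and the induction hypothesis, this bounds $\mathcal P_q(k,l)$ for all $q$. Then $\mathcal M_q(k,l)$ is bounded by Lemma 2.5 if $s^*\le d/2-4$, and by the first step otherwise.

Suppose that $j<(k+l)/2$. If $s^*\le d/2-4$, then Lemma 2.8 applies at $j$. Again $k'=k$ if $j-k\le L$, and $k'-k\le4$ otherwise. With (2.21), or by the first step if $s^*>d/2-4$, this bounds $\mathcal M_q(k,l)$ for all $q$. Then Lemma 2.6 bounds $\mathcal P_q(k,l)$.

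The induction has depth at most $m$. So only finitely many values of $q$ occur, and the accumulated power of $H^\eta$ depends only on $m$. □

**LEMMA 2.10.** *If $L$ is large enough and then $\eta$ is small enough, both in terms of $\varepsilon$, then $\mathcal M_q(0,m-1)\le CH^{-1}$.*

PROOF. Keep $l=m-1$ fixed, and put $k_0=\lfloor n_0/h\rfloor\le(1-\varepsilon/2)m$. All windows used below have length at least $\varepsilon m/3>10L$.

Lemma 2.8 always applies with $j=k+1$, and then $k'=k$. By (2.13), $|g_k|\le2\eta h$ for $k\le k_0$. Repeating this step gives $\mathcal M_q(0,l)\preceq\mathcal M_q(k_0,l)$.

Put $\theta=\varepsilon^2mh/20$. Starting from $k=k_0$, let $j$ be the *first* minimizer of $g_j$ over $k<j<l$. If $g_j\le\theta$, replace $k$ by $j$ and repeat.

Each such move is allowed by Lemma 2.8. Indeed, (2.13) gives $j\le k_0+\varepsilon m/20+2$, so $\max\{L,j-k\}\le l-j-4$. For $k<j'<j$ we have $\rho(j')<j-j'$, because $g_{j'}>g_j$. For $j'\ge j$ we have $s(j')\le\max\{L,l-j-4\}$. Hence $s^*\le l-j-4$.

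A move costs a factor at most $2^{(g_j-g_k)_+}$, and a further $H^{16}$ if $j-k>L$. There are at most $L$ moves of the latter kind. The successive minima are nondecreasing and lie in $[-2\eta h,\theta]$. So the product of the costs is at most $H^{16L+2\eta}2^\theta$.

When the process stops, $g_j>\theta$ for all $k<j<l$, and so $\Psi(k,l)\ge2\theta-4h$. Lemma 2.9 now gives

$$\mathcal M_q(0,m-1)\preceq H^{53L+4}\,2^{-\theta}=H^{53L+4-\varepsilon^2L^2/20}.$$

Choose $L$ so that this exponent is at most $-2$, and then $\eta$ so that $C_m\eta\le1$. □

PROOF OF THEOREM 1.4. By summation over $R,2R,4R,\dots$, it suffices to prove

$$\|\nu*(\kappa_{2R}-\kappa_R)\|\le CR^{-\delta}, \tag{2.22}$$

and we may assume that $R$ is large. Choose $q$ so that $\lambda(z)\in[1/q,q]$ on the support of $\chi$. Decompose $\mu_1$ and $\mu_2$ by Lemma 2.4. For each pair of pieces, form the measure $\gamma$ of Lemma 2.6 for the window $(0,m-1)$, with $a=0$ and the cutoff $\chi$. Let $\nu'$ be the sum of these at most $h^C$ measures. Then $\nu'\le\nu$.

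At each point $x$ of a piece, at most $Ch$ tests are made. By (T1), the directions in $[1/q,q]$ that are not $q$-good for $x$ have measure at most $H^{-\eta}$. Lemmas 2.2 and 2.4 give

$$\|\nu-\nu'\|\le CH^{-\eta\delta_1}+h^CH^{-\eta}.$$

The Fourier transform of $\kappa_{2R}-\kappa_R$ is supported in $2^{n-1}\le|\tau|\le2^{n+2}$. By (2.18) with $b=n$, Lemma 2.10 and Plancherel's theorem, the $L^2$ norm of $\nu'*(\kappa_{2R}-\kappa_R)$ is at most $h^CH^{-1/4}$, after decreasing $\eta$ if necessary. The measure $\nu'$ is carried by a fixed compact set and $\kappa$ decays rapidly. Hence the $L^1$ norm is at most $Ch^CH^{-1/4}+CR^{-1}$.

Since $H\ge R^{1/m}$ and $h\le C\log R$, these bounds prove (2.22). □
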